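# A direct proof of the finite sample Fisher and Wilks expansions in the single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andresen derived finite sample Fisher and Wilks expansions for a wavelet sieve profile estimator in a possibly misspecified single index model. We give a short proof whose only concentration tool is the scalar Bernstein inequality. One argument covers the correct and the misspecified model, with a remainder no larger than the original one. It also accounts for the truncation of the design, which the original proof neglects. Two examples show that the original statement needs the full score under misspecification, and that in high dimension it is not uniform in the deviation level.

*AMS subject classification:* Primary 62F10. Secondary 62G08, 62F25.

## 1 Estimating the best direction of a regression function

Consider independent copies $(Y_i,X_i)$, $i=1,\dots,n$, of a pair $(Y,X)\in\mathbb R\times\mathbb R^p$ with
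$$Y=g(X)+\varepsilon ,$$
where $p\ge2$ is fixed. The first step of projection pursuit [11] approximates $g(X)$ by a ridge function $h_\theta:=h(X^\top\theta)$, with $\theta$ in the half sphere $\Theta=\{|\theta|=1,\ \theta_1>0\}$. Only observations in the ball $B=\{|y|\le s\}$ are used. We therefore write
$$Pv=\mathbb E\,[v(Y,X)1_B(X)],\qquad P_nv=\frac1n\sum_{i=1}^n v(Y_i,X_i)1_B(X_i),$$
$$Q(\theta,h)=\tfrac12P(Y-h_\theta)^2,\qquad Q_n(\theta,h)=\tfrac12P_n(Y-h_\theta)^2 .$$
The target $(\theta^*,f)$ minimizes $Q$ over $\Theta$ and all link functions. For a wavelet system $(e_k)$ put $f_\eta=\sum_{k\le m}\eta_ke_k$ and
$$\mathcal L(\theta,\eta)=-nQ_n(\theta,f_\eta),\qquad \breve L(\theta)=\max_{|\eta|\le R}\mathcal L(\theta,\eta),\qquad \breve L(\theta,\theta')=\breve L(\theta)-\breve L(\theta').$$
The sieve profile estimator $\tilde\theta$ is any maximizer of $\breve L$ on $\Theta$.

Root-$n$ asymptotics for kernel estimators of $\theta^*$ go back to Hall [12] and Ichimura [13]. Kuchibhotla and Patra [14] treat smoothing splines. Wang and Yang [19] allow misspecification and differentiate a spline profile risk, assuming four derivatives of $g$ and of the design density. Spokoiny [18] gives finite sample expansions for nonlinear regression after enlarging the parameter space and assuming a warm start.

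The result reproved here is Proposition 2.1 of Andresen [1], together with its companion on the sieve bias, Proposition 2.2. The proof in [1] verifies the conditions of the general theory in [2, 3]. It uses chaining, matrix concentration, a small-ball argument and estimates of wavelet products across levels. We replace these by three observations.

1. By Pythagoras' theorem, the excess risk is globally comparable to a squared distance. This localizes the estimator and also bounds the information matrix.
2. The sieve is spanned by the translates of one function at one scale. Its Gram matrices are banded, so scalar deviation bounds suffice.
3. The projected score is a quadratic polynomial in the link function. Bounding its three terms gives the derivative of $\breve L$. The Fisher expansion follows by setting this derivative to zero, and the Wilks expansion by integrating it.

Projecting the score along a least favourable direction is classical [16, 17], and linearizing the projected score is also the basis of [2]. Other borrowed devices are credited where they occur. We do not discuss the algorithmic results of [1].

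## 2 Main results

### 2.1 Assumptions

We use the following part of the list $(\mathcal A)$ in [1].

**(Cond$_X$)** $X$ is independent of $\varepsilon$. Its density is Lipschitz and bounded away from zero on $B$.

**(Cond$_f$)** On $[-s,s]$ we have $f=\sum_k\eta_k^*e_k$, where $\sum_kk^{2\alpha}\eta_k^{*2}<\infty$ for some $\alpha>2$. The derivatives $f'$ and $f''$ are bounded.

**(Cond$_{X\theta^*}$)** $|f'(y^\top\theta^*)|$ is bounded away from zero for $y$ in some ball contained in $B$.

**(Cond$_\varepsilon$)** $\varepsilon$ has mean zero, variance $\sigma^2>0$, and a finite moment generating function near zero.

**(model bias)** $|g(X)-f_{\theta^*}|\le C_{bias}$ on $B$. If $C_{bias}>0$, there is $b>0$ such that $\rho(\theta)=\min_hP(g-h_\theta)^2$ has Hessian at least $bI$ on a ball around $\theta^*$, and $\rho\ge\rho(\theta^*)+b$ outside that ball.

The basis comes from a Daubechies scaling function $\phi\in C^3$ with support $[0,N]$; in [1], $N=17$. Dilate the associated orthonormal basis of $L^2(\mathbb R)$ by $s$. Let $e_1,e_2,\dots$ list, level by level, the scaling functions of level $0$ and the wavelets of levels $j\ge0$ whose supports meet $(-s,s)$. As in [1], the index $m$ completes a level.

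We assume
$$m^4/n\to0,\qquad nm^{-2\alpha-1}\to0,\qquad |\eta^*|+c\le R\le C\sqrt{m\log n}.\tag{2.1}$$
The first two conditions are those of [1] for $C_{bias}=0$, and they follow from those of [1] for $C_{bias}>0$. The third includes the radii used there. Note that $\log n\le C\log m$.

Positive constants $c,C$ may depend on the model, but not on $n$, $m$ or the deviation level $\mathtt x$. The symbol $\asymp$ denotes two-sided bounds with such constants. Throughout, $n$ exceeds a threshold that does not depend on $\mathtt x$.

### 2.2 Target, information and score

Let $S$ be the span of $e_1,\dots,e_m$ on $[-s,s]$. Let $(\theta_m,f_m)$ be any minimizer of $Q$ on $\Theta\times S$. As in [1], directions near $\theta^*$ are identified with their coordinates in a fixed smooth chart of the sphere. At $(\theta_m,f_m)$ define
$$-\nabla^2\mathbb E\mathcal L=\begin{pmatrix}D^2&A\\A^\top&H^2\end{pmatrix},\qquad \breve D^2=D^2-AH^{-2}A^\top,\qquad \breve\xi=\breve D^{-1}(\nabla_\theta-AH^{-2}\nabla_\eta)\mathcal L .$$
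The restricted $e_k$ may be linearly dependent, so nuisance derivatives are taken in a basis of $S$. Neither $\breve D$ nor $\breve\xi$ depends on that basis. Let $\breve\xi^\varepsilon$ be defined like $\breve\xi$, with $\mathcal L-\mathbb E[\mathcal L\mid X_1,\dots,X_n]$ in place of $\mathcal L$.

### 2.3 Expansions of the profile estimator

Put
$$\diamondsuit=\frac{m^{5/2}+C_{bias}\,m^3\log n}{\sqrt n}.$$
Up to a constant, this is at most the remainder $\{(p+m)^{5/2}+C_{bias}(p+m)^{7/2}+\mathtt x\}/\sqrt n$ of [1].

**Proposition 2.1.** *Assume the conditions of Section 2.1. Let $1\le\mathtt x\le m$, and suppose that*
$$\mathtt x\le n^{1/(3p)}\qquad\text{or}\qquad m^{(p+3)/2}/n\to0.\tag{2.2}$$
*With probability at least $1-2e^{-\mathtt x}$, a maximizer $\tilde\theta$ exists, and every maximizer satisfies*
$$\big|\breve D(\tilde\theta-\theta_m)-\breve\xi\big|\le C\diamondsuit,\qquad \big|2\breve L(\tilde\theta,\theta_m)-|\breve\xi|^2\big|\le C\big(\sigma\sqrt{p+\mathtt x}+\diamondsuit\big)\diamondsuit .\tag{2.3}$$
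*If $C_{bias}=0$, the same bounds hold with $\breve\xi^\varepsilon$ in place of $\breve\xi$.*

**Remark 2.1.** Every fixed $\mathtt x\ge1$ is admissible for large $n$, and for $\mathtt x<1$ the probability bound in [1] is negative. So the assertion of [1] follows at every level $\mathtt x$.

The proof in [1] works in the range $\mathtt x\le m$ (Lemma 5.3 there). Under the growth conditions of [1], (2.2) covers this whole range for $p\le5$, and for $p\le9$ if $C_{bias}>0$. No proof can cover it in all dimensions: Example 5.2 shows that the assertion is false for $p=17$ and $\mathtt x=m$. We do not claim that (2.2) is optimal.

**Remark 2.2.** Section 2.2 of [1] prints the score without the factor $\breve D^{-1}$, which its Section 5.3 includes. It also uses $\breve\xi^\varepsilon$ when $C_{bias}>0$. Example 5.1 shows that the full score $\breve\xi$ is needed in that case.

**Proposition 2.2.** *Let $\beta=|\breve D(\theta_m-\theta^*)|$. Then $\beta\le C\sqrt n\,m^{-\alpha}$, and $\beta\le C\sqrt n\,m^{-\alpha-1/2}$ if $C_{bias}=0$. On the event of Proposition 2.1, the bounds (2.3) hold with $\theta^*$ in place of $\theta_m$ and $\diamondsuit+\beta$ in place of $\diamondsuit$.*

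*If $C_{bias}=0$, then $\breve D^2/n$ converges to the profile information $J^*$ of the model with unrestricted link. If also $m^5/n\to0$, then*
$$(nJ^*)^{1/2}(\tilde\theta-\theta^*)\xrightarrow{w}\mathcal N(0,\sigma^2I_{p-1}),\qquad 2\breve L(\tilde\theta,\theta^*)\xrightarrow{w}\sigma^2\chi^2_{p-1}.$$

**Remark 2.3.** The last limit is printed as $\chi^2_p$ in [1]. The sphere has dimension $p-1$, and $\mathcal L$ is not divided by $\sigma^2$.

## 3 Two technical points

### 3.1 A basis at a single scale

Let $\tau\asymp1/m$ be the dyadic resolution of $S$. Partition $[-s,s]$ into intervals of length $\tau$, called *cells*. The space $S$ is spanned by those $\phi_k=\phi(\cdot/\tau-k)$ whose supports meet $(-s,s)$. Let $I_k$ be the union of the at most $N$ cells in the support of $\phi_k$.

We use two facts about Daubechies functions.

- The integer translates of $\phi$ sum to one and reproduce linear functions [7].
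- The functions $\phi(\cdot+k)$, $0\le k<N$, are linearly independent on $[0,1]$. This is due to Meyer [15]; see also [10].

For $h=\sum c_k\phi_k$, let $|h|_S$ be the least $|\eta|$ with $f_\eta=h$ on $[-s,s]$. Then
$$|h|_S^2=\tau\sum c_k^2.\tag{3.1}$$
Indeed, $(e_k)_{k\le m}$ and $(\tau^{-1/2}\phi_k)$ are parts of orthonormal bases of the same multiresolution space, and the omitted elements vanish on $[-s,s]$. Both sides therefore equal the least squared $L^2(\mathbb R)$ norm of an extension of $h$ in that space. We call $h\in S$ *feasible* if $|h|_S\le R$.

Put $w(t)=(s-|t|)^{(p-1)/2}$, and write
$$\|h\|^2=\int_{-s}^sh^2w,\qquad w(I)=\int_Iw,\qquad \pi_k=w(I_k).$$
Slicing $B$ shows that the density of $X^\top\theta$ under $P$ is comparable to $w$, uniformly in $\theta$. Hence $Ph_\theta^2\asymp\|h\|^2$. The form of $w$ gives $\pi_k\asymp w(I)$ for each cell $I\subset I_k$, and $\pi_l\le C(1+|k-l|)^p\pi_k$.

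On a cell $I$, rescaled to $v\in[0,1]$, we have $w\ge\{v(1-v)\}^{(p-1)/2}\sup_Iw$. Linear independence and the equivalence of norms in dimension $N$ thus give
$$\int_Ih^2w\asymp\sum_{k:\,I_k\supset I}\pi_kc_k^2,\qquad\text{so that}\qquad\|h\|^2\asymp\sum_k\pi_kc_k^2.\tag{3.2}$$
At most $N$ of the sets $I_k$ overlap. For $0\le j\le3$ it follows that
$$|h^{(j)}|^2\le Cm^{2j}\sum_kc_k^21_{I_k},\qquad\|h^{(j)}\|\le Cm^j\|h\|.\tag{3.3}$$

The next lemma is the usual band matrix argument for least squares projections [8, 9].

**Lemma 3.1.** *Suppose $h\in S$ satisfies $|P[h_\theta\phi_{l,\theta}]|\le\gamma\pi_l$ for some $\theta$ and all $l$. Then $|h|_S\le C\gamma$ and $\|h^{(j)}\|_\infty\le C\gamma m^j$ for $0\le j\le3$.*

*Proof.* The matrix $G_{kl}=P[\phi_{k,\theta}\phi_{l,\theta}]/\sqrt{\pi_k\pi_l}$ has its spectrum in $[c,C]$, by (3.2). In the series $G^{-1}=C^{-1}\sum_{i\ge0}(I-G/C)^i$, the $(k,l)$ entry of the $i$th term vanishes if $iN<|k-l|$. So $|(G^{-1})_{kl}|\le Cq^{|k-l|}$ for a constant $q<1$. Therefore
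$$|c_k|\le C\gamma\sum_lq^{|k-l|}\sqrt{\pi_l/\pi_k}\le C\gamma .$$
Now apply (3.1) and (3.3). ∎

### 3.2 The ends of the interval

Since $w$ vanishes at $\pm s$, the outer cells may contain few observations or none. This effect is neglected in [1] (Remarks 1.2 and 6.5 there). In [19] it is removed by transforming the index, which changes the estimator. We estimate the contribution of these cells directly. Set
$$\ell=\mathtt x+\log n,\qquad\delta^2=\frac{m\log n}n,\qquad\mu=1+C_{bias}m .$$
By (2.1), we have $\ell\le Cm$, $m^{-\alpha}\le\delta$ and $m\delta\to0$.

Call a cell $I$ *thin* if $w(I)<K\ell/n$. The constant $K\ge1$ is chosen in Section 4.2. The thin cells form a set $T$ made of two end intervals, each of length
$$\kappa\le C(m\ell/n)^{2/(p-1)}\le Cn^{-1/(p-1)}.$$
Every cell has $w(I)\ge cm^{-(p+1)/2}$, so $T$ is empty under the second alternative in (2.2). Under either alternative,
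$$\kappa\ell^3\le1.\tag{3.4}$$
This is the only use of (2.2).

Let $S^\flat$ be the span of the $\phi_k$ with $I_k\not\subset T$. These indices satisfy $\pi_k\ge K\ell/n$. For $h\in S$, let $h^\flat\in S^\flat$ be obtained by deleting all other terms, so that $h^\flat=h$ off $T$. By (3.2),
$$\|\Delta1_{T^c}\|\asymp\|\Delta\|\qquad(\Delta\in S^\flat),\tag{3.5}$$
with constants independent of $K$. Under $P$ or $P_n$, the indicators $1_I$, $1_T$ and $1_{T^c}$ are evaluated at $X^\top\theta$.

## 4 Derivation of the expansions

### 4.1 Three lemmas

The lemmas of this subsection are proved in Section 5.

**Lemma 4.1.** *For all $\theta\in\Theta$ and $h\in L^2(w)$,*
$$Q(\theta,h)-Q(\theta^*,f)\asymp|\theta-\theta^*|^2+\|h-f\|^2 .$$

Write the chart as $u\mapsto\theta(u)$, shifted so that $\theta(0)=\theta_m$. A subscript or argument $u$ stands for $\theta(u)$, and $\partial$ denotes differentiation in $u$. Put
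$$F_\theta=f_m(X^\top\theta),\qquad b_\theta=g(X)-F_\theta,\qquad r_\theta=Y-F_\theta=b_\theta+\varepsilon .$$
Define the least favourable direction $a\in S^{p-1}$ and the vector $z_u$ by
$$P[a_0\Delta_0]=-\partial P[r_u\Delta_u]\big|_{u=0}\quad\text{for all }\Delta\in S,\qquad z_u=\partial F_u-a_u.\tag{4.1}$$
The right side of the first equation is the mixed derivative of $Q$, so $a$ has coefficient matrix $AH^{-2}$. With $J=\breve D^2/n$ we obtain
$$J=\tfrac12\partial^2Pr_u^2\big|_{u=0}-P[a_0a_0^\top],\qquad\breve\xi=\sqrt n\,J^{-1/2}P_n[r_0z_0],\qquad\breve\xi^\varepsilon=\sqrt n\,J^{-1/2}P_n[\varepsilon z_0].$$

**Lemma 4.2.** *The minimizer $(\theta_m,f_m)$ exists and has the following properties.*

*(a) $|\theta_m-\theta^*|+\|f_m-f\|\le Cm^{-\alpha}$ and $\|f_m'-f'\|\le Cm^{-1/2}$. Moreover $\|f_m-f\|_\infty\le C/m$, $|f_m|_S\le|\eta^*|+C/m$, and $\|f_m^{(j)}\|_\infty\le Cm^{j-1}$ for $j=1,2,3$.*

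*(b) $J\asymp I_{p-1}$, $P|z_0|^2\le C$, and $|\partial^jz_u|\le C\mu m^j$ for $j=0,1,2$. Each component $a^i$ of $a$ has $|a^i|_S\le C\mu$.*

*(c) For $|u|\le1/m$ and $\Delta\in S$,*
$$|P[r_uz_u]+Ju|\le C\mu m|u|^2,\qquad|P[r_u\partial\Delta_u-z_u\Delta_u]|\le C\mu m|u|\,\|\Delta\|.$$

Lemma 4.1 and part (a) give, with $d^2=|\theta-\theta_m|^2+\|h-f_m\|^2$,
$$cd^2-Cm^{-2\alpha}\le Q(\theta,h)-Q(\theta_m,f_m)\le Cd^2+Cm^{-2\alpha}.\tag{4.2}$$

**Lemma 4.3.** *Let $\nu=P_n-P$. With probability at least $1-2e^{-\mathtt x}$, the following hold for all $\theta\in\Theta$, $|u|\le1/m$, $\Delta\in S^\flat$ and all cells $I$.*

*(D1) $\max_i|\varepsilon_i|\le C\ell$ and $P_n1_I\le C(w(I)+\ell/n)$.*

*(D2) $|\nu[r_\theta^2-r_{\theta_m}^2]|\le C\delta|\theta-\theta_m|$ and $|\nu[r_uz_u-r_0z_0]|\le C\mu m\delta|u|$.*

*(D3) $|\nu[r_\theta\Delta_\theta1_{T^c}]|\le C\delta\|\Delta\|$ and $|\nu[r_u\partial\Delta_u-z_u\Delta_u]|\le Cm\delta\|\Delta\|$.*

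*(D4) $|\nu[\Delta_\theta^21_{T^c}]|\le C_0K^{-1/2}\|\Delta\|^2$, where $C_0$ does not depend on $K$.*

*(D5) $|\breve\xi|\le C\sqrt{\mathtt x}$. If $C_{bias}=0$, also $|\breve\xi-\breve\xi^\varepsilon|\le Cm/\sqrt n$.*

We work on this event until the end of Section 4.3. Since $T$ has at most $Cm\kappa$ cells, (D1), (3.3) and (3.4) imply
$$P_n[(1+r_\theta^2)1_T]\le C\ell^2\cdot m\kappa\cdot\frac\ell n\le C\delta^2,\qquad P_n\Delta_u^2+m^{-2}P_n|\partial\Delta_u|^2\le C\|\Delta\|^2\quad(\Delta\in S^\flat).\tag{4.3}$$

### 4.2 Localization

Take $\theta\in\Theta$ and $h\in S$. Put $\Delta=(h-f_m)^\flat$ and $d^2=|\theta-\theta_m|^2+\|\Delta\|^2$. The function $h^\circ=f_m+\Delta1_{T^c}$ equals $h$ off $T$ and $f_m$ on $T$. Hence
$$Q_n(\theta,h)=Q_n(\theta,h^\circ)+\tfrac12P_n[(Y-h_\theta)^21_T]-\tfrac12P_n[r_\theta^21_T].$$
Furthermore,
$$Q_n(\theta,h^\circ)-Q_n(\theta_m,f_m)=P_n\big[\tfrac12(r_\theta^2-r_{\theta_m}^2)-r_\theta\Delta_\theta1_{T^c}+\tfrac12\Delta_\theta^21_{T^c}\big].$$
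With $P$ in place of $P_n$, this is at least $cd^2-C\delta^2$ by (4.2) and (3.5), and $c$ does not depend on $K$. By (D2)–(D4), the replacement costs at most $C\delta d+C_0K^{-1/2}d^2$. Fix $K$ so that $C_0K^{-1/2}\le c/2$. Using (4.3), we obtain with new constants
$$Q_n(\theta,h)-Q_n(\theta_m,f_m)\ge cd^2+\tfrac12P_n[(Y-h_\theta)^21_T]-C\delta^2.\tag{4.4}$$

The function $f_m$ is feasible. By (4.4), every pair that fits at least as well as $(\theta_m,f_m)$ has $\theta=\theta(u)$ with $|u|\le C_1\delta$, for a constant $C_1$. By compactness a maximizer $\tilde\theta=\theta(\tilde u)$ exists, and each maximizer has $|\tilde u|\le C_1\delta$. We enlarge $C_1$ so that the coordinate $u^*$ of $\theta^*$ also lies in this ball.

Now let $|u|\le C_1\delta$, and let $h$ minimize $Q_n(u,\cdot)$ over the feasible set. By (4.2) and (D2),
$$Q_n(u,h)\le Q_n(u,f_m)\le Q_n(0,f_m)+C\delta^2 .$$
Comparison with (4.4) yields
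$$\|\Delta\|^2+P_n[(Y-h_u)^21_T]+\{Q_n(u,f_m)-Q_n(u,h)\}\le C\delta^2.\tag{4.5}$$

### 4.3 Proof of Proposition 2.1

We claim that every such pair $(u,h)$ satisfies
$$\big|\partial Q_n(u,h)+P_n[r_0z_0]-Ju\big|\le C\big(\mu m\delta^2+m^{5/2}/n\big)\le C\diamondsuit/\sqrt n.\tag{4.6}$$
Here $-\partial Q_n(u,h)=P_n[(Y-h_u)\partial h_u]$. We compare it with the empirical mean of the projected score
$$\psi(h)=(Y-h_u)(\partial h_u-a_u).$$

*Step 1: projection.* For a small constant $c$, the functions $f_m\pm ca^i/\mu$ are feasible. Since $h$ minimizes over a convex set, the derivative of $Q_n(u,\cdot)$ from $h$ towards either of them is nonnegative. This gives
$$\pm\frac c\mu P_n[(Y-h_u)a_u^i]\le P_n[(Y-h_u)(h-f_m)_u]\le Q_n(u,f_m)-Q_n(u,h)\le C\delta^2,$$
where the middle inequality follows by expanding the square. Thus $-\partial Q_n(u,h)=P_n\psi(h)+O(\mu\delta^2)$.

*Step 2: thin cells.* The variables $\psi(h)$ and $\psi(f_m+\Delta)$ agree off $T$. We bound each of them on $T$. By (4.3), (4.5) and Cauchy–Schwarz,
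$$P_n[|\psi(f_m+\Delta)|1_T]=P_n[|r_u-\Delta_u|\,|z_u+\partial\Delta_u|1_T]\le C(\mu+m)\delta^2 .$$
The columns of $\partial\theta(u)$ are orthogonal to $\theta(u)$. On $T$ we therefore have $|X^\top\partial\theta(u)|^2\le C\{s^2-(X^\top\theta(u))^2\}\le C\kappa$. By (3.1), (3.3) and (D1),
$$P_n[|\partial(h-f_m)_u|^21_T]\le C\kappa\,m^2\cdot mR^2\cdot\frac\ell n\le\frac{C\kappa\ell\,m^4\log n}n .$$
Since $\psi(h)=(Y-h_u)\{z_u+\partial(h-f_m)_u\}$, Cauchy–Schwarz with (4.3), (4.5) and (3.4) gives
$$P_n[|\psi(h)|1_T]\le C\mu\delta^2+C(\kappa\ell\log^2n)^{1/2}\,\frac{m^{5/2}}n\le C\mu\delta^2+\frac{Cm^{5/2}}n .$$

*Step 3: the three terms.* We have the identity
$$\psi(f_m+\Delta)=r_uz_u+(r_u\partial\Delta_u-z_u\Delta_u)-\Delta_u\partial\Delta_u ,$$
and $|u|+\|\Delta\|\le C\delta$. The empirical means of the three terms are:

- $P_n[r_0z_0]-Ju+O(\mu m\delta^2)$ for the first, by Lemma 4.2(c) and (D2);
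- $O(\mu m\delta^2)$ for the second, by Lemma 4.2(c) and (D3);
- $O(m\delta^2)$ for the third, by (4.3).

This proves (4.6).

*Fisher expansion.* At a joint minimizer $(\tilde u,h)$ we have $\partial Q_n=0$. Multiplying (4.6) by $\sqrt nJ^{-1/2}$ gives $|\breve D\tilde u-\breve\xi|\le C\diamondsuit$.

*Wilks expansion.* We use the envelope argument of Danskin [6]. Fix $|u|\le C_1\delta$. The function
$$\lambda(t)=\min_{|h|_S\le R}Q_n(tu,h),\qquad 0\le t\le1,$$
is a minimum of uniformly Lipschitz functions, so it is Lipschitz. Suppose it is differentiable at $t\in(0,1)$, and let $h$ attain the minimum there. Then $t'\mapsto Q_n(t'u,h)-\lambda(t')$ is minimal at $t$, and so $\lambda'(t)=u^\top\partial Q_n(tu,h)$. Integrating (4.6) over $t$ gives
$$2\breve L(\theta(u),\theta_m)=2n\{\lambda(0)-\lambda(1)\}=|\breve\xi|^2-|\breve Du-\breve\xi|^2+O(\diamondsuit|\breve Du|).\tag{4.7}$$
Take $u=\tilde u$. The Fisher expansion shows that the error in the Wilks expansion is at most $C(|\breve\xi|+\diamondsuit)\diamondsuit$. Finally, (D5) gives (2.3) and the statement about $\breve\xi^\varepsilon$. ∎

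### 4.4 The sieve bias: proof of Proposition 2.2

Lemma 4.2 gives $\beta\le C\sqrt n\,m^{-\alpha}$. Formula (4.7) at $u^*$ gives $|2\breve L(\theta^*,\theta_m)|\le\beta(2|\breve\xi|+\beta+C\diamondsuit)$. Together with the triangle inequality, this proves the expansions at $\theta^*$.

Now let $C_{bias}=0$, so that $\mu=1$ and $Pb_0^2\le Cm^{-2\alpha}$. Define
$$a^*(t)=\mathbb E[\partial f_{u^*}\mid X^\top\theta^*=t,\ X\in B],\qquad z^*=\partial f_{u^*}-a^*_{u^*},\qquad J^*=P[z^*z^{*\top}].$$
The bounded vector $z^*$ is $P$-orthogonal to all functions of $X^\top\theta^*$.

We first show that $z_0$ is close to $z^*$. Parametrize the slices of $B$ as $t\theta^*+\sqrt{s^2-t^2}\,y$, with $y\perp\theta^*$ and $|y|\le1$. By (Cond$_X$) and (Cond$_f$), $a^*$ is Lipschitz in $(t,\sqrt{s^2-t^2})$, hence Hölder of order $1/2$ in $t$. Choose $t_k\in I_k$ and put $\bar a=\sum a^*(t_k)\phi_k$. Since $\sum\phi_k=1$, we have $\|\bar a-a^*\|_\infty\le Cm^{-1/2}$. By Lemma 4.2(a), the vector $\bar z=\partial F_0-\bar a_0$ then satisfies $P|\bar z-z^*|^2\le C/m$.

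Work with one component at a time, and let $\Delta=a-\bar a$, so that $\Delta_0=\bar z-z_0$. Lemma 4.2(c) at $u=0$ gives $P[z_0\Delta_0]=P[b_0\partial\Delta_0]$. Therefore
$$P\Delta_0^2=P[(\bar z-z^*)\Delta_0]+P[z^*(\Delta_0-\Delta_{u^*})]-P[b_0\partial\Delta_0]\le C(m^{-1/2}+m^{1-\alpha})\|\Delta\|.$$
It follows that $P|z_0-z^*|^2\le C/m$. Consequently
$$J=-\partial P[r_uz_u]\big|_{u=0}=P[z_0\partial F_0^\top]-P[b_0\partial z_0]\to J^*,$$
and $J^*$ is positive definite by Lemma 4.2(b). Since $P[b_0z_0]=0$ and $m|u^*|\to0$,
$$O(m^{-\alpha-1/2})=P[b_0z^*]=P[(F_{u^*}-F_0)z^*]=(J^*+o(1))u^* .$$
This is the sharper bound on $\beta$, and (2.1) gives $\beta\to0$.

Finally, $\sqrt nP_n[\varepsilon(z_0-z^*)]\to0$ in mean square. The central limit theorem gives $\breve\xi^\varepsilon\xrightarrow{w}\mathcal N(0,\sigma^2I_{p-1})$. If $m^5/n\to0$, then $\diamondsuit\to0$, and both limits follow by letting $\mathtt x\to\infty$ slowly. ∎

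## 5 Remaining proofs

### 5.1 Proof of Lemma 4.1

We first show that
$$\rho(\theta)-\rho(\theta^*)\ge c|\theta-\theta^*|^2.\tag{5.1}$$
For $C_{bias}>0$ this follows from (model bias) and Taylor's formula at the minimizer $\theta^*$.

For $C_{bias}=0$ we have $\rho(\theta^*)=0$. We move orthogonally to $\theta$, as in the geometric part of the small-ball bound in [1]. There is a unit vector $v\perp\theta$ with
$$v^\top\theta^*=\tfrac12|\theta-\theta^*|\,|\theta+\theta^*|\ge\tfrac12\theta_1^*\,|\theta-\theta^*|.$$
Let the ball in (Cond$_{X\theta^*}$) have centre $y_0$ and radius $2t$. For $|y-y_0|<t$, any ridge function in direction $\theta$ takes the same value at $y$ and $y+tv$. By the mean value theorem, the values of $g$ at these points differ by at least $c|\theta-\theta^*|$. So the two squared approximation errors sum to at least $c|\theta-\theta^*|^2$. Integrating over $y$ proves (5.1).

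Put $\mathcal E(\theta,h)=2\{Q(\theta,h)-Q(\theta^*,f)\}$. Let $g^\theta$ be the $L^2(P)$ projection of $g(X)$ on the functions of $X^\top\theta$. By Pythagoras,
$$\mathcal E(\theta,h)=\{\rho(\theta)-\rho(\theta^*)\}+P(h_\theta-g^\theta)^2.\tag{5.2}$$
The triangle inequality in $\mathbb R\oplus L^2(P)$ now gives
$$\Big|\sqrt{\mathcal E(\theta,h)}-\sqrt{P(h-f)_\theta^2}\Big|\le\sqrt{\mathcal E(\theta,f)}\le C|\theta-\theta^*|.$$
The last inequality holds because $\mathcal E(\cdot,f)$ has a Lipschitz gradient and attains its minimum, zero, at the interior point $\theta^*$.

This proves the upper bound of the lemma. It also gives $\|h-f\|^2\le C\mathcal E(\theta,h)+C|\theta-\theta^*|^2$. By (5.1) and (5.2), $|\theta-\theta^*|^2\le C\mathcal E(\theta,h)$, and the lower bound follows. ∎

### 5.2 Proof of Lemma 4.2

*(a)* Let $\bar f=\sum_{k\le m}\eta_k^*e_k$. At level $j$ the coefficients of $f$ are $O(2^{-j\alpha})$ and the supports have bounded overlap. So the $i$th derivative of the level $j$ part of $f$ is $O(2^{j(i+1/2-\alpha)})$. Summing over levels gives
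$$\|(f-\bar f)^{(i)}\|_\infty\le Cm^{i+1/2-\alpha}\quad(i=0,1),\qquad\|\bar f^{(i)}\|_\infty\le Cm^{i-1}\quad(i=1,2,3).$$
Orthonormality gives $\|f-\bar f\|\le Cm^{-\alpha}$.

By Lemma 4.1, every pair in $\Theta\times S$ that fits at least as well as $(\theta^*,\bar f)$ lies within $Cm^{-\alpha}$ of $(\theta^*,f)$. Hence $(\theta_m,f_m)$ exists and satisfies the first bound. The bound on $\|f_m'-f'\|$ follows from (3.3) applied to $f_m-\bar f$.

The normal equations for $f_m$ and for $f$ give
$$P[(f_m-\bar f)_{\theta_m}\phi_{l,\theta_m}]=P[(f_{\theta^*}-\bar f_{\theta_m})\phi_{l,\theta_m}]+P[(g-f_{\theta^*})(\phi_{l,\theta_m}-\phi_{l,\theta^*})].$$
The integrands on the right are $O(m^{1-\alpha})$ and vanish outside a set of measure $O(\pi_l)$. Lemma 3.1 therefore applies to $f_m-\bar f$ with $\gamma=C/m$. This proves the rest of (a), and with it (4.2).

*(b)* For $|u|\le1/m$, part (a) gives
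$$|b_u|\le C\mu/m,\qquad|\partial^jb_u|\le Cm^{j-1}\quad(j=1,2,3).$$
By (4.1),
$$|P[a_0\phi_{l,0}]|=|P[\phi_{l,0}\,\partial F_0-b_0\,\partial\phi_{l,0}]|\le C\mu\pi_l .$$
Lemma 3.1 yields the bounds on $|a^i|_S$ and $\partial^jz_u$.

The noise is centred and independent of $X$. The product rule and (3.3) thus give, for $\Delta,\Gamma\in S$ and $|u|\le1/m$,
$$|\partial^3Pr_u^2|\le C\mu m,\qquad|\partial^2P[r_u\Delta_u]|\le C\mu m\|\Delta\|,\qquad|\partial P[\Gamma_u\Delta_u]|\le Cm\|\Gamma\|\,\|\Delta\|.\tag{5.3}$$
Expand the three terms of $2Q(u,f_m+\Delta)=Pr_u^2-2P[r_u\Delta_u]+P\Delta_u^2$ at $u=0$. The terms of first order in $(u,\Delta)$ vanish at the minimizer. With $d^2=|u|^2+\|\Delta\|^2$ we get
$$2\{Q(u,f_m+\Delta)-Q(0,f_m)\}=u^\top Ju+P(\Delta+u^\top a)_0^2+O(\mu md^3).$$

Take $d=C_2m^{-\alpha}$ with $C_2$ a large constant. By (4.2), the left side is then comparable to $d^2$. The error term is $o(d^2)$, because $\mu md\le Cm^{2-\alpha}\to0$. By homogeneity,
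$$u^\top Ju+P(\Delta+u^\top a)_0^2\asymp|u|^2+\|\Delta\|^2\qquad\text{for all }u\text{ and all }\Delta\in S.$$
The choice $\Delta=-u^\top a$ gives $J\ge cI$. The choice $\Delta=0$ then gives $J\le CI$ and $\|a^i\|\le C$. In particular $P|z_0|^2\le C$.

*(c)* We have the identities
$$P[r_uz_u]=-\tfrac12\partial Pr_u^2-P[r_ua_u],\qquad P[r_u\partial\Delta_u-z_u\Delta_u]=\partial P[r_u\Delta_u]+P[a_u\Delta_u].$$
At $u=0$, the first expression vanishes by optimality and has derivative $-J$ by (4.1). The second vanishes there by (4.1). Taylor's formula and (5.3) complete the proof. ∎

### 5.3 Proof of Lemma 4.3

Bernstein's inequality [5, Theorem 2.10] states the following. If $P|v|^k\le\frac12k!\,\varsigma^2U^{k-2}$ for all integers $k\ge2$, then $|\nu v|\le\varsigma\sqrt{2t/n}+Ut/n$ with probability at least $1-2e^{-t}$.

Suppose that $|v|\le(1+|\varepsilon|)V(X)$, where $V\le U$ and $PV^2\le\varsigma^2$. By (Cond$_\varepsilon$) and independence, with the same probability,
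$$|\nu v|\le C\big(\varsigma\sqrt{t/n}+Ut/n\big).\tag{5.4}$$

*Uniformity in the direction.* Let each member of a family $(v_\theta)$ satisfy these hypotheses, with common $\varsigma$ and $U\ge1$. Suppose also that
$$|v_\theta-v_{\theta'}|\le n^2(1+|\varepsilon|)\,|\theta-\theta'|$$
whenever $X^\top\theta$ and $X^\top\theta'$ lie in the same cell. Then for $t\ge\log n$, the bound (5.4) holds simultaneously for all $\theta$ with probability at least $1-e^{-t}$.

To see this, take an $n^{-4}$-net with at most $Cn^{4p}$ points. If $\theta$ is within $n^{-4}$ of a net point $\theta'$, then
$$|v_\theta-v_{\theta'}|\le W_{\theta'}:=(1+|\varepsilon|)(n^{-2}+2U1_E).$$
Here $E$ is the event that $X^\top\theta'$ is within $sn^{-4}$ of a cell boundary, and $P1_E\le n^{-2}$. Apply (5.4), with a large multiple of $t$, to every $v_{\theta'}$ and $W_{\theta'}$. This gives $(P_n+P)W_{\theta'}\le CUt/n$, and a union bound proves the claim.

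By Lemma 4.2, all families below satisfy the Lipschitz condition. Vectors and matrices are treated entrywise.

*(D1), (D2) and (D4).* The bound on $\max|\varepsilon_i|$ follows from the exponential tail of $\varepsilon$, with failure probability at most $e^{-\ell}$. For the other bounds take $t=\ell$ and the following families.

- For (D1), use $1_I$, with $\varsigma^2=Cw(I)$ and $U=1$.
- For (D2), use $r_\theta f_m'(X^\top\theta)X$ and $\partial(r_uz_u)/(\mu m)$, with $\varsigma=U=C$. Integrate along the arc from $\theta_m$ to $\theta$ and the segment from $0$ to $u$, respectively.
- For (D4), use $\phi_{k,\theta}\phi_{l,\theta}1_{T^c}$ for $\phi_k,\phi_l\in S^\flat$, with $\varsigma^2=C\min(\pi_k,\pi_l)$ and $U=C$. Since $\pi_k,\pi_l\ge K\ell/n$, the deviation is at most $CK^{-1/2}\sqrt{\pi_k\pi_l}$, with $C$ independent of $K$. It is zero unless $|k-l|<N$. Now sum and use (3.2).

There are $O(m)$ families, so the total failure probability is $O(m/n)\,e^{-\mathtt x}$.

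*(D3).* We bound the coordinates in decreasing order of size, a device familiar from sparse regression (see, for example, [4]). For $\phi_k\in S^\flat$, let $v_k$ be
$$\frac{r_\theta\phi_{k,\theta}1_{T^c}}{\sqrt{\pi_k}}\qquad\text{or a fixed component of}\qquad\frac{r_u\partial\phi_{k,u}-z_u\phi_{k,u}}{m\sqrt{\pi_k}}.$$
In either case $|v_k|\le C(1+|\varepsilon|)1_{I_k}/\sqrt{\pi_k}$. By bounded overlap, a signed sum of $j$ distinct $v_k$ has $\varsigma^2=Cj$ and $U=C\sqrt{n/\ell}$. There are at most $(2m)^j\le n^j$ such sums.

Apply the uniform bound to all of them, with $t_j=\mathtt x+2j\log n\le2j\ell$. Outside an event of probability $O(1/n)\,e^{-\mathtt x}$, every such sum deviates by at most $C\sqrt{jt_j/n}$, for all $j$ and all directions. The $j$th largest of the numbers $|\nu v_k|$ is then at most $C\sqrt{t_j/(jn)}$. Since $\mathtt x\le m$,
$$\sum_k(\nu v_k)^2\le\frac Cn\sum_{j\le m}\Big(\frac{\mathtt x}j+\log n\Big)\le C\delta^2 .$$
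Cauchy–Schwarz and (3.2) give (D3).

*(D5).* Apply (5.4) to the centred vector $r_0z_0$, with $\varsigma=C$, $U=C\mu$ and $t=C\mathtt x$. This gives
$$|\breve\xi|\le C(\sqrt{\mathtt x}+\mu\mathtt x/\sqrt n)\le C\sqrt{\mathtt x}.$$
If $C_{bias}=0$, apply it also to the centred vector $b_0z_0$, with $\varsigma^2=Cm^{-2\alpha}\le Cm/n$ and $U=C$. This gives $|\breve\xi-\breve\xi^\varepsilon|\le Cm/\sqrt n$.

If $t/\mathtt x$ is a large enough constant, (D5) fails with probability at most $e^{-\mathtt x}$. For large $n$, the other failure probabilities also sum to at most $e^{-\mathtt x}$. ∎

### 5.4 The examples for Remarks 2.1 and 2.2

These examples are not used in the proofs above. In both, $s=1$ and $X$ has density proportional to $\exp\{-\max(|y|^2,1)/2\}$, which is constant on $B$. The target is $\theta^*=(1,0,\dots,0)$ with $f(t)=t$. This link has a finite expansion, so every $\alpha$ is allowed and $(\theta_m,f_m)=(\theta^*,f)$.

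**Example 5.1 (the score).** Let $p=2$ and $\theta(u)=(\cos u,\sin u)$. Put $g(y)=y_1+\gamma q(y)$, where $q(y)=y_1^2+3y_2^2-1$. On $B$, the conditional mean of $g$ given $X^\top\theta(u)=t$ is
$$t\cos u+\tfrac23\gamma(4t^2-1)\sin^2u .$$
Hence $\rho(\theta(u))-\rho(\theta^*)=c_1\sin^2u-c_2\gamma^2\sin^4u$ with $c_1,c_2>0$. So (model bias) holds for small $\gamma>0$.

The symmetry $y_2\mapsto-y_2$ gives $a=0$ and $z_0=y_2$. Therefore
$$\breve\xi-\breve\xi^\varepsilon=\gamma J^{-1/2}\sqrt n\,P_n[qy_2],$$
which has a nondegenerate normal limit. For $m\asymp n^{1/8}$ and fixed $\mathtt x$, both $\diamondsuit$ and the remainder of [1] tend to zero. The Fisher expansion holds with $\breve\xi$, so for large fixed $\mathtt x$ it cannot also hold with $\breve\xi^\varepsilon$.

**Example 5.2 (the deviation level).** Let $p=17$ and $g(y)=y_1$, and let $\varepsilon$ have density $e^{-|t|}/2$. Take $n\asymp m^4\log m$, $R=\sqrt m$ and $\mathtt x=m$. The error bound asserted in [1] for the Wilks expansion is then $o(m)$, with failure probability $O(e^{-m})$.

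Choose a cell whose midpoint $t_0$ satisfies $2m^{-1/2}\le1-t_0^2\le3m^{-1/2}$. Combine the $N$ functions $\phi_k$ that meet this cell into a function $h$ equal to $cm^2(t-t_0)$ on it. For small $c$, (3.1) shows that $f+h$ is feasible. The support of $h$ has $w$-measure $O(m^{-5})=o(1/n)$.

Condition on the following event, which has probability at least $n^{-C}e^{-m/2}$:

- $X_1$ and $X_2$ are within $n^{-2}$ of $(t_0,\pm m^{-1/4},0,\dots,0)$;
- $\varepsilon_1$ and $\varepsilon_2$ are within $1$ of $\pm m/4$, with matching signs.

We compare residual sums of squares with $nP_n\varepsilon^2$.

First take $\theta=(\cos u,\sin u,0,\dots,0)$ with $u=m^{-3/2}$, and the link $f+h$. At the first two observations, $h_\theta=\pm cm^{1/4}+o(1)$, which lowers the sum by at least $c'm^{5/4}$. With probability tending to one, $h_\theta$ vanishes at all other observations in $B$. These then change the sum by $O_P(nu^2+\sqrt n\,u)=O_P(m\log m)$.

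At $\theta^*$, the values of a feasible link at the first two observations differ by $O(m^2n^{-2})$. Since $|\varepsilon_1+\varepsilon_2|\le2$, these observations lower the sum by at most $O(1)$. The others lower it by at most the squared norm of the projection of their errors on a space of dimension at most $m$, which is $O_P(m)$.

Thus $2\breve L(\tilde\theta,\theta_m)\ge c'm^{5/4}/2$ with conditional probability tending to one. Also $|\breve\xi|=|\breve\xi^\varepsilon|=O_P(1)$, because $z_0$ is bounded and $m/\sqrt n\to0$. The asserted bound therefore fails with probability at least $\frac12n^{-C}e^{-m/2}$, which is not $O(e^{-m})$.
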